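\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\PE}{PE}

\title{The Persistent Entropy Gap from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persistent entropy measures how evenly the total length of a barcode is shared among its bars. Guti\'errez-del-Pozo, Rucco and Paluzo-Hidalgo proved that it drops by an explicit amount, with high probability, when a random barcode passes from a dispersed regime to a condensed one. We give a short, self-contained proof of their theorem with the same hypotheses and constants. The bounds in both regimes are substitutions into one form of Gibbs' inequality, and the only analytic input is $\log t\le t-1$. The vectors we substitute also show that the gap is optimal.
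\end{abstract}

\section{Introduction}

A phase transition often changes the shape of the data that a system produces, even when no order parameter is available to describe it. Persistent homology~\cite{ELZ,Carlsson} records this shape in a barcode. Persistent entropy~\cite{Chintakunta,Rucco} reduces the barcode to one number, the Shannon entropy of its normalized bar lengths, which can then be followed as a control parameter varies.

Guti\'errez-del-Pozo, Rucco and Paluzo-Hidalgo~\cite[Theorem~1]{GRP} found conditions under which this number has to change. If $m$ bars have weight at least $c$ in one regime, and $k<m$ out of at most $S$ bars have total weight above $1-c$ in the other, the entropy difference is at least an explicit constant $\Delta(c,m,k,S)$. Their proof solves two optimization problems by different methods. The lower bound uses two rounds of mass transfers and a derivative in the number of large weights. The upper bound averages the weights over two blocks, differentiates in the mass of the first block and in the size of the diagram, and compares the bounds obtained for small and large diagrams.

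Both problems are of a familiar kind in information theory. The upper bound is a case of Fano's inequality for list decoding; see Ahlswede, G\'acs and K\"orner~\cite{AGK} and Sakai~\cite{Sakai}. Entropy minimization with a floor on the masses appears, for example, in~\cite[Appendix~B]{TR}. The standard way to treat such problems together is majorization~\cite{MOA,CGV,Sakai}: one compares all partial sums of the sorted weights with those of an extremal vector and then invokes Schur concavity, which is in turn proved by successive transfers or by summation by parts. The result closest to our argument is the strengthened Schur concavity of Ho and Verd\'u~\cite{HV}, discussed in Remark~\ref{rmk:majorization}. The aim of this note is to prove the theorem of~\cite{GRP} without using or reproving any of these general results.

\paragraph{Contributions of this work.}
We write Gibbs' inequality in a form that gives both bounds by inspection. Gibbs' inequality is classical~\cite[Theorem~2.6.3]{CT}, and applying it with a two-valued reference distribution, as we do in the condensed regime, is a standard way to prove Fano-type bounds. Our observation is that the same inequality settles the dispersed regime when the \emph{unknown} weights serve as the reference and their logarithms are measured from the largest one. Every term of the resulting sum is then non-negative. The proof needs no iterated transfers, no differentiation in the parameters, and no comparison of successive partial sums.

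\section{Background}

We recall only the notions needed to state the theorem. Logarithms are natural, and $0\log 0=0$.

\subsection{Persistent Homology}

Persistent homology assigns to a filtered simplicial complex, in each degree, a \emph{persistence diagram}. Its off-diagonal points $(b_i,d_i)$ are the birth and death times of homology classes, and $\ell_i=d_i-b_i>0$ are their \emph{lifetimes}. As in~\cite[Section~3]{GRP}, all diagrams have finitely many off-diagonal points and finite lifetimes. We consider random diagrams $D(\lambda)$, defined on a common probability space and indexed by a control parameter $\lambda\in\mathbb{R}$. The number of off-diagonal points of $D(\lambda)$ is denoted by $S(\lambda)$.

\subsection{Persistent Entropy}

Write $g(t)=-t\log t$ for $t\in[0,1]$, and $H(x)=\sum_i g(x_i)$ for a probability vector $x$. Appending zeros to $x$ does not change $H(x)$.

\begin{definition}[Persistent entropy]
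The \emph{normalized weights} of $D(\lambda)$ are $p_i(\lambda)=\ell_i/\sum_j\ell_j$, listed in non-increasing order, with $p_i(\lambda)=0$ for $i>S(\lambda)$. Its \emph{persistent entropy} is
\[
\PE\bigl(D(\lambda)\bigr)=\sum_i g\bigl(p_i(\lambda)\bigr).
\]
\end{definition}

\section{Persistent entropy as detector of phase transitions}

Fix $c\in(0,1)$ and positive integers $m,k,S$ with $k<m$ and $mc\le1$. In particular,
\begin{equation}\label{eq:kc}
(k+1)c\le 1.
\end{equation}
The two regimes are described by the following conditions from~\cite{GRP}.

\begin{definition}[Dispersion and condensation]
The diagram $D(\lambda)$ is
\begin{itemize}
\item \textbf{dispersed} if $p_m(\lambda)\ge c$;
\item \textbf{condensed} if $S(\lambda)\le S$ and $M_k(\lambda):=\sum_{i=1}^k p_i(\lambda)>1-c$.
\end{itemize}
\end{definition}

Either condition excludes the empty diagram, so in both regimes the weights form a probability vector.

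\begin{theorem}[Finite-size persistent entropy gap~\cite{GRP}]\label{thm:gap}
Let $I^-$ and $I^+$ be disjoint parameter regions and let $\delta\in(0,1)$. Suppose that $D(\lambda)$ is dispersed with probability at least $1-\delta$ for each $\lambda\in I^-$, and condensed with probability at least $1-\delta$ for each $\lambda\in I^+$. Put $T=k\bigl(1+e^{-(g(c)+g(1-c))/c}\bigr)$ and
\begin{align*}
H_{\mathrm{disp}}(c,m)&=g\bigl(1-(m-1)c\bigr)+(m-1)\,g(c),\\[4pt]
H_{\mathrm{cond}}(c,k,S)&=
\begin{cases}
\log S & \text{if } S<k,\\
\log k & \text{if } k\le S\le T,\\
-(1-c)\log\frac{1-c}{k}-c\log\frac{c}{S-k} & \text{if } S>T,
\end{cases}\\[4pt]
\Delta(c,m,k,S)&=H_{\mathrm{disp}}(c,m)-H_{\mathrm{cond}}(c,k,S).
\end{align*}
Then, for all $\lambda^-\in I^-$ and $\lambda^+\in I^+$,
\[
\mathbb{P}\Bigl(\PE\bigl(D(\lambda^-)\bigr)-\PE\bigl(D(\lambda^+)\bigr)\ge\Delta(c,m,k,S)\Bigr)\ge1-2\delta .
\]
In particular, the regimes are separated by a positive gap whenever $H_{\mathrm{disp}}(c,m)>H_{\mathrm{cond}}(c,k,S)$.
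\end{theorem}

\begin{proof}
For probability vectors $x,y$ of the same length, with all $y_i>0$, we have
\begin{equation}\label{eq:key}
H(y)-H(x)\;\ge\;\sum_i (y_i-x_i)\log\frac{y_1}{y_i}.
\end{equation}
Indeed, the terms in $\log y_1$ sum to zero, so the right side minus the left side equals
\[
\sum_{x_i>0}x_i\log\frac{y_i}{x_i}\;\le\;\sum_{x_i>0}(y_i-x_i)\;\le\;0,
\]
by $\log t\le t-1$.

\medskip\noindent
\textbf{Step 1: Lower bound in the dispersed regime.}
Let $D(\lambda)$ be dispersed. Take for $y$ its vector of positive weights, which has length at least $m$, and take
\[
x=\bigl(1-(m-1)c,\ \underbrace{c,\dots,c}_{m-1},\ 0,\dots,0\bigr).
\]
The first term of the sum in~\eqref{eq:key} is zero. The others are non-negative, because $x_i\le y_i\le y_1$ for $i\ge2$. Hence $\PE(D(\lambda))=H(y)\ge H(x)=H_{\mathrm{disp}}(c,m)$.

\medskip\noindent
\textbf{Step 2: Upper bound in the condensed regime.}
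Let $D(\lambda)$ be condensed, and now take $x=(p_1(\lambda),\dots,p_S(\lambda))$. If $S\le k$, take $y$ uniform. The sum in~\eqref{eq:key} vanishes, so $\PE(D(\lambda))\le\log S=H_{\mathrm{cond}}(c,k,S)$. If $S>k$, take
\[
y=\Bigl(\underbrace{\tfrac{1-c}{k},\dots,\tfrac{1-c}{k}}_{k},\ \underbrace{\tfrac{c}{S-k},\dots,\tfrac{c}{S-k}}_{S-k}\Bigr).
\]
Only the indices $i>k$ contribute to the sum in~\eqref{eq:key}, and $y_1\ge c\ge y_S$ by~\eqref{eq:kc}. Thus
\[
H(y)-\PE\bigl(D(\lambda)\bigr)\;\ge\;\bigl(c-1+M_k(\lambda)\bigr)\log\frac{y_1}{y_S}\;\ge\;0 .
\]
Here $H(y)$ is the third expression in the definition of $H_{\mathrm{cond}}$. That expression is the one that applies, since $T\le k(1+e^{-g(c)/c})=k+kc<k+1\le S$.

\medskip\noindent
\textbf{Step 3: Entropy gap.}
Outside an event of probability at most $2\delta$, the diagram $D(\lambda^-)$ is dispersed and $D(\lambda^+)$ is condensed. Subtracting the bound of Step~2 from that of Step~1 gives the claim.
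\end{proof}

\begin{remark}[Relation to majorization]\label{rmk:majorization}
The sum in~\eqref{eq:key} equals $H(y)-H(x)-\mathrm{KL}(x\|y)$, where $\mathrm{KL}(x\|y)=\sum_i x_i\log(x_i/y_i)$. Ho and Verd\'u~\cite{HV} proved that this quantity is non-negative whenever $x$ and $y$ are sorted and $x$ majorizes $y$; see also~\cite[Eq.~(9)]{CGV}. The pairs in Steps~1 and~2 are instances of that situation. For them, however, neither the majorization relation nor the general theorem has to be established. In Step~1 the sum is non-negative term by term, and in Step~2 it is zero or a product of two non-negative factors.
\end{remark}

\begin{remark}[Separate constants]
Steps~1 and~2 are independent, and Step~2 asks nothing of $c\in(0,1)$ beyond~\eqref{eq:kc}. They therefore give the gap $H_{\mathrm{disp}}(c_{\mathrm{disp}},m)-H_{\mathrm{cond}}(c_{\mathrm{cond}},k,S)$ for any positive constants with $mc_{\mathrm{disp}}\le1$ and $(k+1)c_{\mathrm{cond}}\le1$. This includes the variant with $c_{\mathrm{cond}}<c_{\mathrm{disp}}$ noted in~\cite{GRP}.
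\end{remark}

The two explicit vectors in the proof also show that nothing was lost in the estimates.

\begin{corollary}[Optimality of the gap]
For any admissible $(c,m,k,S)$ and any $\delta\in(0,1/2)$, Theorem~\ref{thm:gap} becomes false if $\Delta(c,m,k,S)$ is replaced by a larger constant.
\end{corollary}

\begin{proof}
A sorted probability vector $w$ is the weight vector of the diagram $\{(0,w_i):w_i>0\}$. The vector $x$ of Step~1 is sorted because $mc\le1$, so it gives a dispersed diagram of entropy $H_{\mathrm{disp}}(c,m)$. If $S\le k$, the uniform vector of length $S$ gives a condensed diagram of entropy $H_{\mathrm{cond}}(c,k,S)$. If $S>k$, replace $c$ by $c'\in(0,c)$ in the vector $y$ of Step~2. The result is sorted and has $M_k=1-c'>1-c$, so it gives a condensed diagram, whose entropy tends to $H_{\mathrm{cond}}(c,k,S)$ as $c'\to c$. These deterministic diagrams satisfy the hypotheses with probability one, and their entropy difference is arbitrarily close to $\Delta(c,m,k,S)$.
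\end{proof}

\section{Conclusions}

The entropy gap of~\cite{GRP} follows from inequality~\eqref{eq:key}, with the weights of the barcode in the role of $y$ in the dispersed regime and of $x$ in the condensed one. Since the hypotheses and constants are unchanged, the asymptotic corollary and the numerical procedure of~\cite{GRP} can use this proof without modification. The constant $\Delta(c,m,k,S)$ is optimal, so certifying a larger gap requires information about the barcodes beyond these four parameters.

\begin{thebibliography}{99}

\bibitem{AGK}
R.~Ahlswede, P.~G\'acs and J.~K\"orner.
Bounds on conditional probabilities with applications in multi-user communication.
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 34:157--177, 1976.

\bibitem{Carlsson}
G.~Carlsson.
Topology and data.
\emph{Bull. Amer. Math. Soc.}, 46:255--308, 2009.

\bibitem{Chintakunta}
H.~Chintakunta, T.~Gentimis, R.~Gonzalez-Diaz, M.-J.~Jimenez and H.~Krim.
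An entropy-based persistence barcode.
\emph{Pattern Recognition}, 48:391--401, 2015.

\bibitem{CGV}
F.~Cicalese, L.~Gargano and U.~Vaccaro.
Bounds on the entropy of a function of a random variable and their applications.
arXiv:1712.07906, 2017.

\bibitem{CT}
T.~M.~Cover and J.~A.~Thomas.
\emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{ELZ}
H.~Edelsbrunner, D.~Letscher and A.~Zomorodian.
Topological persistence and simplification.
\emph{Discrete Comput. Geom.}, 28:511--533, 2002.

\bibitem{GRP}
M.~Guti\'errez-del-Pozo, M.~Rucco and E.~Paluzo-Hidalgo.
Persistent entropy as a detector of phase transitions.
arXiv:2602.09058, 2026.

\bibitem{HV}
S.-W.~Ho and S.~Verd\'u.
On the interplay between conditional entropy and error probability.
\emph{IEEE Trans. Inform. Theory}, 56(12):5930--5942, 2010.

\bibitem{MOA}
A.~W.~Marshall, I.~Olkin and B.~C.~Arnold.
\emph{Inequalities: Theory of Majorization and Its Applications}. Springer, second edition, 2011.

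\bibitem{Rucco}
M.~Rucco, F.~Castiglione, E.~Merelli and M.~Pettini.
Characterisation of the idiotypic immune network through persistent entropy.
In \emph{Proceedings of ECCS 2014}, pages 117--128. Springer, 2016.

\bibitem{Sakai}
Y.~Sakai.
Generalizations of Fano's inequality for conditional information measures via majorization theory.
arXiv:1801.02876, 2018.

\bibitem{TR}
A.~Tripathy and A.~Ramamoorthy.
On computation rates for arithmetic sum.
arXiv:1601.07228, 2016.

\end{thebibliography}

\end{document}
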